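\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\calx}{\mathcal X}
\newcommand{\calc}{\mathcal C}
\newcommand{\calw}{\mathcal W}
\newcommand{\cala}{\mathcal A}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\MM}{\mathfrak M}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Minimax Rates for Weakly Supervised Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration can be enforced without clean labels, but the existing guarantee, due to Futami and Ishida, uses order $\varepsilon^{-4}$ weak observations to reach error $\varepsilon$. We determine the sample complexity of this problem up to universal constants. Let $K$ be the number of witnesses, $\delta$ the failure probability, $\pi_+$ the class prior, and $L=\log(2K/\delta)$. In positive-unlabeled learning, $\Theta(\pi_+^2L/\varepsilon^2)$ positive and $\Theta(\pi_+L/\varepsilon^2)$ unlabeled examples are necessary and sufficient. The error on each subgroup also scales optimally with the positive mass of that subgroup. We prove matching upper and lower bounds as well for any collection of unlabeled sets with known class proportions, and for positive-confidence learning. All upper bounds come from one post-processing method, which sweeps the input space in a fixed order and returns a deterministic predictor.
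\end{abstract}

\section{Introduction}

A risk score is most useful when it can be read as a probability within every group of people it affects. Multicalibration expresses this demand through a family of residual moments, each indexed by a subgroup and a function of the score \cite{HKRR,GKSZ}. In many applications these moments must be controlled without clean labels. Weakly supervised learning (WSL) then offers substitutes such as positive-unlabeled (PU) data \cite{dPNS}, unlabeled-unlabeled (UU) data \cite{LNMS}, and positive-confidence (Pconf) data \cite{INS}.

Futami and Ishida \cite{FI} showed that such data suffice. Their main guarantee \cite[Theorem~2 and Appendix~E]{FI} concerns a boosting method called WLMC. For $K$ witnesses and an initial predictor with excess squared error $D_0$, WLMC reaches error $\varepsilon$ with probability $1-\delta$ from $O(L'/\varepsilon^2)$ examples per source, where
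\[
L'=(T+2)\log(2K)+\log(1/\delta),\qquad T=\lceil 4D_0/\varepsilon^2\rceil .
\]
In the worst case this is of order $\varepsilon^{-4}\log(2K)$, and no lower bound is given.

With clean labels, more is now known. Noarov and Roth \cite{NR} obtain a deterministic predictor from $\widetilde O(\varepsilon^{-2}\log K)$ examples. Their construction uses the labels observed at repeated inputs and loses logarithmic factors. It also leaves open the question specific to WSL: how many observations are needed from \emph{each} source, as a function of the class prior and the contamination parameters? We answer this question with no logarithmic gap in any parameter.

We make three contributions. First, we define an effective size for weak data and prove a generic post-processing guarantee in terms of it (Theorem~\ref{thm:generic}). Each witness receives its own variance-dependent bound. Second, we apply it to PU, UU, and Pconf data (Theorems~\ref{thm:pu}--\ref{thm:pconf}). This replaces $L'$ by $L=\log(2K/\delta)$ and also improves the dependence on the observation model, as Table~\ref{tab} shows. Finally, we prove matching lower bounds for all values of the model parameters and all sample sizes.

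\begin{table}[h]
\centering
\caption{Sample sizes, multiplied by $\varepsilon^2$, up to universal constants. Here $\pi_+\le1/2$, $\varepsilon$ is at most a small constant times $\pi_+$, the UU sets have positive proportions $\theta_1,\theta_2$ with $\Delta=\theta_1-\theta_2$, and confidences are at least $C_r\le\pi_+/2$. For UU and Pconf, \cite{FI} takes $D_0=1$ in $L'$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Source & Sufficient for WLMC \cite{FI} & Necessary and sufficient (this paper)\\
\midrule
PU, positive & $\pi_+^2L'$ & $\pi_+^2L$\\
PU, unlabeled & $L'$ & $\pi_+L$\\
UU, first set & $(\pi_+^2+\theta_2^2)L'/\Delta^2$ & $(\pi_+^2+(\pi_++\theta_1)\theta_2^2)L/\Delta^2$\\
Pconf & $\pi_+^2L'/C_r^2$ & $\pi_+^2L/C_r$\\
\bottomrule
\end{tabular}
\end{table}

After the related work in Section~\ref{sec:related} and the definitions in Section~\ref{sec:prelim}, we state the results in Section~\ref{sec:results} and the algorithm in Section~\ref{sec:algo}. The appendices contain all proofs.

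\section{Related work}\label{sec:related}

Multicalibration originates in \cite{HKRR}, and we use the witness formulation of \cite{GKSZ}. With clean labels, online-to-batch methods give $\varepsilon^{-2}$ rates for finitely many witnesses, using randomized predictors \cite{GJNPR,HJZ}. Bounds that shrink with the size of a group appear in \cite{HJZ,NRRX}. The strongest published guarantee we know for deterministic predictors and arbitrary finite test families is the $\widetilde O(\varepsilon^{-2}\log K)$ bound of \cite[Theorem~8.2]{NR}. On clean data, Theorem~\ref{thm:generic} removes its hidden logarithms and adds the dependence on subgroup mass. The larger exponents in \cite{CLNR,LNR,Oko} concern expected calibration error, which takes a supremum over all bounded score functions.

Under weak supervision, the closest work is \cite{FI}. It builds on the risk rewrites of \cite{CS} and on the PU calibration estimator of \cite{KFS}. We keep its problem and its idea of estimating residuals by decontamination. For classification, several contaminated sources are combined in \cite{SZ,LLNSS}, and separate positive and unlabeled sample sizes are studied in \cite{MB}. We know of no earlier lower bound for multicalibration in these models that depends on their parameters.

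Our algorithm borrows several tools. Randomizing between adjacent scores at a sign change comes from online calibration \cite{FV,GJNPR}. Hints in the exponent, second-order corrections, and expert-specific learning rates come from online learning \cite{RS,SL,KvE}. From \cite{NR} we take a pilot sample for repeated inputs, the lexicographic order, and one random seed per gap between sample points. That work averages online predictors and then rounds the average. We instead use the input order itself as time, which avoids both steps. The other new ingredient is Lemma~\ref{lem:point}, which charges a repeated input only its own variance. The lower bounds use the classical methods of Le Cam and Assouad \cite{Tsy}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multicalibration with binary labels}

Let $(X,Y)\in\calx\times\{0,1\}$ have class priors $\pi_+,\pi_-\in(0,1)$, class-conditional laws $P_+,P_-$, marginal $P_X$, and regression function $r(x)=P(Y=1\mid X=x)$. All functions are assumed measurable. A learner may use randomness in training, but it must output a fixed predictor $f:\calx\to[0,1]$.

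A \emph{test} is a function $a:\calx\times[0,1]\to[-1,1]$ together with an \emph{envelope} $c_a:\calx\to[0,1]$ such that $|a(x,v)|\le c_a(x)$. Its residual is
\[
R_a(f)=\Ex\big[a(X,f(X))(Y-f(X))\big].
\]
Let $\calc$ be a class of functions $\calx\to[0,1]$ and $\calw$ a class of functions $[0,1]\to[-1,1]$, with no continuity assumed. A witness $(c,w)$ defines the test $c(x)w(v)$ with envelope $c$, whose residual we write $R_{c,w}(f)$.

\begin{definition}[Multicalibration error]
$\MC_{\calc,\calw}(f)=\sup_{c\in\calc,\,w\in\calw}|R_{c,w}(f)|$.
\end{definition}

\subsection{Weak supervision and minimax error}

As in \cite{FI}, the prior $\pi_+$ and the model parameters are known, and all observations are independent.
\begin{itemize}
\item In the \emph{PU model} we observe $n_+$ draws from $P_+$ and $n_u$ draws from $P_X$.
\item In the \emph{mixture model} we observe $X_i\sim\theta_iP_++(1-\theta_i)P_-$ for $i=1,\dots,n$, with $\theta_i\in[0,1]$. UU learning is the case of two distinct proportions. The model also contains PU learning and the one-point marginal forms of the similarity and comparison models in \cite[Appendix~B]{FI}.
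\item In the \emph{Pconf model} we observe $n$ pairs $(X_i,r(X_i))$ with $X_i\sim P_+$. We assume $r\ge C_r$ holds $P_X$-almost surely, where $0<C_r<\pi_+$.
\end{itemize}

Fix a model with its parameters and sample sizes, an integer $K\ge2$, and $\delta\in(0,1/16]$. The \emph{minimax error} $\MM$ is the infimum of the $\varepsilon$ with the following property. For every input space and all classes with $|\calc||\calw|\le K$, some learner achieves $\MC_{\calc,\calw}(f)\le\varepsilon$ with probability at least $1-\delta$ under every distribution allowed by the model.

We write $L=\log(2K/\delta)$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. Our upper bounds hold for all $K\ge1$ and $\delta\in(0,1)$. Replacing $(Y,f,w(v))$ by $(1-Y,1-f,w(1-v))$ preserves the error, so the two classes may be exchanged.

\section{Optimal weakly supervised multicalibration}\label{sec:results}

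\subsection{A unified guarantee}

We attach two weights to each weak observation. The first estimates $\pi_+P_+$ and the second estimates $P_X$.

\begin{definition}[Effective size]\label{def:size}
A \emph{weighted Poisson sample} is a Poisson process of points $(x,\beta,\gamma)\in\calx\times[-1,1]^2$ with finite intensity measure $\Lambda$. It has \emph{effective size} $N>0$ if, for every $g:\calx\to[0,1]$,
\begin{align*}
\int\beta g(x)\,d\Lambda&=N\Ex[Yg(X)], & \int\beta^2\,d\Lambda&\le N\pi_+,\\
\int\gamma g(x)\,d\Lambda&=N\Ex[g(X)], & \int\gamma^2g(x)\,d\Lambda&\le N\Ex[g(X)].
\end{align*}
For an envelope $c$, put $\mu(c)=N^{-1}\int c(x)^2(\beta+\beta^2)\,d\Lambda$. Then $\Ex[c(X)^2Y]\le\mu(c)\le2\pi_+$.
\end{definition}

For example, a $\Poi(N)$ number of clean examples with weights $(Y,1)$ has effective size $N$. The Poisson assumption is only an intermediate device: the results of Section~\ref{sec:examples} are for fixed sample sizes.

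\begin{theorem}[Generic guarantee]\label{thm:generic}
Let $\cala$ be a finite family of tests, and let $L_a\ge1$ satisfy $\sum_{a\in\cala}e^{-L_a}\le\delta$. Given a weighted Poisson sample of known effective size $N$, Algorithm~\ref{alg} returns a predictor $f$ such that, with probability at least $1-\delta$,
\[
|R_a(f)|\le C\left(\sqrt{\frac{\mu(c_a)L_a}{N}}+\frac{L_a}{N}\right)\qquad\text{for all }a\in\cala .
\]
\end{theorem}

Appendix~\ref{app:generic} proves this theorem. For the results below, the upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\subsection{Three weak-supervision models}\label{sec:examples}

\paragraph{PU learning.} Our main result strengthens \cite[Theorem~2]{FI} and shows that the new bound cannot be improved.

\begin{theorem}[PU minimax rate]\label{thm:pu}
In the PU model, put $N=\min\{n_+/\pi_+,\,n_u\}$.
\begin{enumerate}
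\item[(i)] Fix classes with $|\calc||\calw|\le K$ and a predictor $f_0$, and let $D_0=\Ex[(f_0(X)-r(X))^2]$. There is a learner whose output satisfies, with probability at least $1-\delta$,
\[
|R_{c,w}(f)|\le C\left(\sqrt{\frac{\Ex[c(X)^2Y]\,L}{N}}+\frac LN\right)\qquad\text{for all }(c,w)\in\calc\times\calw,
\]
and $\Ex[(f-r)^2]+\Ex[(f-f_0)^2]\le D_0+C\sqrt{\pi_+L/N}$.
\item[(ii)] The minimax error is
\[
\MM\asymp\min\left\{\pi_+,\ \pi_-,\ \sqrt{\Big(\frac{\pi_+^2}{n_+}+\frac{\pi_+}{n_u}\Big)L}\right\}.
\]
\item[(iii)] Let $L/N\le m\le\pi_+\le1/2$. If the distribution is promised to satisfy $\Ex[c(X)^2Y]\le m$ for all $c\in\calc$, then the minimax error is of order $\sqrt{mL/N}$.
\end{enumerate}
\end{theorem}

Suppose $\varepsilon$ is at most a small constant times $\min\{\pi_+,\pi_-\}$. Then each of the conditions
\[
n_+\gtrsim\pi_+^2L/\varepsilon^2,\qquad n_u\gtrsim\pi_+L/\varepsilon^2
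\]
is necessary however large the other sample is, and together they are sufficient. The factor $\pi_+$ in the second condition has a simple source. The unlabeled part of the residual is $\Ex[c\,w(f)f]$, and its integrand has variance at most $\Ex f$, which is close to $\pi_+$ for a calibrated predictor.

Since Theorem~\ref{thm:generic} is sensitive to envelopes, it can also be chained over an infinite class.

\begin{corollary}[VC classes]\label{cor:vc}
In the PU model, let $\calc$ be a countable class of indicators with VC dimension $d\ge1$, let $\calw$ be finite, and put $L_{\calw}=\log(2|\calw|/\delta)$. Some learner achieves, with probability at least $1-\delta$,
\[
\MC_{\calc,\calw}(f)\lesssim\sqrt{\frac{\pi_+(d+L_{\calw})}{N}}+\frac{d\log(2+N/d)+L_{\calw}}{N}.
\]
\end{corollary}

In particular, $O((d+L_{\calw})/\varepsilon^2)$ examples per source suffice, compared with $\widetilde O(d/\varepsilon^4)$ in \cite[Appendix~E]{FI}.

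\paragraph{UU learning.} We treat the general mixture model. For $t\in(0,1]$, define
\[
q_i=\theta_i+t(1-\theta_i),\qquad \vartheta_i=\theta_i/q_i,\qquad I(t)=\min_{u\in[0,1]}\sum_{i=1}^nq_i(\vartheta_i-u)^2 .
\]
To interpret these, take a region with $P_+$-mass $1$ and $P_-$-mass $t$. Observation $i$ falls in it with probability $q_i$, and is then positive with probability $\vartheta_i$. Only two values of $t$ matter.

\begin{theorem}[Mixture minimax rate]\label{thm:mix}
In the mixture model, name the classes so that $\pi_+\le1/2$, and let $I=\min\{I(1),I(\pi_+/\pi_-)\}$. Then, with $L/0=\infty$,
\[
\MM\asymp\pi_+\min\{1,\sqrt{L/I}\}.
\]
\end{theorem}

\begin{corollary}\label{cor:uu}
Consider two unlabeled sets of sizes $n_1,n_2$ and positive proportions $\theta_1,\theta_2$, with $\Delta=\theta_1-\theta_2\ne0$ and $\pi_+\le1/2$. Then $\MM\asymp\min\{\pi_+,\sqrt{V_{\rm UU}L}\}$, where
\[
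V_{\rm UU}=\frac{\pi_+^2+(\pi_++\theta_1)\theta_2^2}{\Delta^2n_1}+\frac{\pi_+^2+(\pi_++\theta_2)\theta_1^2}{\Delta^2n_2}.
\]
\end{corollary}

\paragraph{Pconf learning.} Here the optimal sample size grows like $1/C_r$, whereas the bound of \cite{FI} grows like $1/C_r^2$.

\begin{theorem}[Pconf minimax rate]\label{thm:pconf}
In the Pconf model, let $\bar\pi=\min\{\pi_+-C_r,\pi_-\}/(1-C_r)$. Then
\[
\MM\asymp(1-C_r)\min\left\{\bar\pi,\ \sqrt{\frac{\bar\pi\,\pi_+L}{C_r\,n}}\right\}.
\]
\end{theorem}

\section{Post-processing method}\label{sec:algo}

The method visits the inputs in increasing order. It fixes $f(x)$ before it reads the main sample at $x$, and never revises that value. The estimation error of the final predictor is therefore a martingale, and no union bound over reachable predictors is needed.

\paragraph{Samples and order.} Assign each sample point uniformly at random to one of $S_0,S_1,S_2,S_3$. These are independent weighted Poisson samples, each with a quarter of the effective size and the same $\mu$. In this section and Appendix~\ref{app:generic}, $\Lambda$ and $N$ refer to one part.

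Let $\eta=1/\lceil N\rceil$ and $\Gamma=\{0,\eta,\dots,1\}$. Replace each input $x$ by the finite vector $(c_a(x),a(x,v))_{a\in\cala,v\in\Gamma}$, and let $r$ be the regression function given this vector. This preserves Definition~\ref{def:size} and the residuals of every $\Gamma$-valued function of the vector. We may thus assume $\calx=\mathbb R^k$, ordered lexicographically.

\paragraph{Experts.} Let $A$ be a large universal constant, fixed in Lemma~\ref{lem:point}, and let $\lambda_0=1/(A+18)$. For each test, use $S_0$ to compute
\begin{equation}\label{eq:rates}
\hat\mu_a=\frac1N\sum_{S_0}c_a(x)^2(\beta+\beta^2),\qquad
\bar\mu_a=(\hat\mu_a)_++\frac{24L_a}{N},\qquad
\lambda_a=\lambda_0\sqrt{\frac{L_a}{N\bar\mu_a}} .
\end{equation}
Each $a$ gives three experts, namely the tests $a$, $-a$, and $-c_a^2$. They inherit $c_a$, $L_a$, and $\lambda_a$. For an expert $i$ with test $a_i$, put $g_i=\lambda_ia_i$ and $h_i=\lambda_ic_i$, so that $|g_i|\le h_i\le\lambda_0$. Its gain on a point that receives the prediction $v$ is
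\[
\ell_i(x,\beta,\gamma;v)=g_i(x,v)(\beta-v\gamma)-(A+18)h_i(x)^2(\beta+\beta^2+v\gamma).
\]

\paragraph{Hints.} Let $\hat m(x)$ and $\hat s(x)$ be the sums of $\beta$ and of $\beta+\beta^2$ over the points of $S_1$ located at $x$. Let $\hat p(x)$ be the sum of $\gamma$ over the points of $S_2$ located at $x$. Define
\begin{equation}\label{eq:hint}
\tilde p(x,v)=(v\hat p(x)-1)_+,\qquad
o_i(x,v)=2g_i(x,v)\big(\hat m(x)-\tilde p(x,v)\big)-Ah_i(x)^2\big(\hat s(x)+\tilde p(x,v)\big).
\end{equation}
The hints vanish at inputs absent from $S_1\cup S_2$. Subtracting $1$ in $\tilde p$ limits how strongly the prediction can react to noise in $\hat p$. This is what lets us keep the factor $f(x)$ in the variance, and hence the factor $\pi_+$ in $n_u$.

\paragraph{Root rule.} Given $H:\Gamma\to\mathbb R$, let $\bar v$ be the smallest $v\in\Gamma$ with $H(v)\le0$, or $\bar v=1$ if there is none. Let $U$ be uniform on $[0,1]$. If $\bar v=0$ or $H(\bar v)>0$, set $V=\bar v$. Otherwise $H(\bar v-\eta)>0\ge H(\bar v)$, and we use $U$ to choose $V\in\{\bar v-\eta,\bar v\}$ with $\Ex_UH(V)=0$. Write $V=\mathrm{Root}(H,U)$. In every case,
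\begin{equation}\label{eq:root}
\bar v-\eta\le V\le\bar v,\qquad (u-\bar v)\,\Ex_UH(V)\le0\quad\text{for all }u\in[0,1].
\end{equation}

\begin{algorithm}[h]
\caption{Weak-label multicalibration sweep}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a weighted Poisson sample, its effective size, tests $\cala$, numbers $L_a$
\State Split the sample, compute \eqref{eq:rates} and \eqref{eq:hint}, and draw independent uniform seeds $U_0,U_1,\dots$
\State For an input $x$, let $j(x)$ be the number of distinct locations of $S_3$ below $x$, and define
\[
\omega_i(x)\propto\exp\Big(-L_i+\sum_{(x',\beta,\gamma)\in S_3:\ x'<x}\ell_i(x',\beta,\gamma;f(x'))\Big),\qquad\sum_i\omega_i(x)=1,
\]
\[
H(x,v)=\sum_i\omega_i(x)\,g_i(x,v)\,e^{o_i(x,v)},\qquad f(x)=\mathrm{Root}\big(H(x,\cdot),U_{j(x)}\big).
\]
\State Evaluate $f$ at the locations of $S_3$ in increasing order, storing the weights and seeds
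\State \textbf{Output:} $f$
\end{algorithmic}
\end{algorithm}

Training, and evaluating $f$ at a new input, take a number of arithmetic operations polynomial in the sample size, $N$, and $|\cala|$.

\section{Conclusion and limitations}

We have determined the minimax error of multicalibration with finitely many witnesses under PU, mixture, and Pconf supervision, up to universal constants. Several limitations remain. The constants are large, and we have not evaluated the method empirically. The method enumerates its tests and requires known class proportions. Finally, at target error $\varepsilon$ it may raise the squared error of the initial predictor by $O(\varepsilon)$, whereas the analysis of WLMC rules out any increase.

\begin{thebibliography}{99}\small
\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
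\bibitem{CS} C.-K. Chiang, M. Sugiyama. Unified risk analysis for weakly supervised learning. \emph{TMLR}, 2025.
\bibitem{CLNR} N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem{dPNS} M. C. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. \emph{NeurIPS}, 2014.
\bibitem{FV} D. Foster, R. Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
\bibitem{FI} F. Futami, T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.
\bibitem{GKSZ} P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.
\bibitem{GJNPR} V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: means, moments, and prediction intervals. \emph{ITCS}, 2022.
\bibitem{HJZ} N. Haghtalab, M. Jordan, E. Zhao. A unifying perspective on multi-calibration: game dynamics for multi-objective learning. \emph{NeurIPS}, 2023.
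\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{INS} T. Ishida, G. Niu, M. Sugiyama. Binary classification from positive-confidence data. \emph{NeurIPS}, 2018.
\bibitem{KFS} R. Kiryo, F. Futami, M. Sugiyama. Estimating expected calibration error for positive-unlabeled learning. \emph{TMLR}, 2026.
\bibitem{KvE} W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{LNR} J. Lu, G. Noarov, A. Roth. Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
\bibitem{LLNSS} N. Lu, S. Lei, G. Niu, I. Sato, M. Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. \emph{ICML}, 2021.
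\bibitem{LNMS} N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. \emph{ICLR}, 2019.
\bibitem{MB} F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.
\bibitem{NRRX} G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. \emph{ICML}, 2025.
\bibitem{NR} G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{Oko} P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
\bibitem{RS} A. Rakhlin, K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{SZ} C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. \emph{NeurIPS}, 2020.
\bibitem{SL} J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. \emph{ICML}, 2014.
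\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Proof of the generic guarantee}\label{app:generic}

\subsection{Basic inequalities}

Until Appendix~\ref{app:finish} we condition on $S_0$, so the learning rates are fixed. For a Poisson process $S$ with intensity $\Lambda$ and $|\phi|\le1$, Campbell's formula gives
\begin{equation}\label{eq:campbell}
\Ex\exp\Big(\sum_S\phi\Big)=\exp\int(e^\phi-1)\,d\Lambda\le\exp\int(\phi+\phi^2)\,d\Lambda .
\end{equation}
For $J\subseteq\calx$, integrals over $J$ against $\Lambda$ are taken over $J\times[-1,1]^2$. Define measures on $\calx$ by
\[
p=NP_X,\qquad s(J)=\int_J(\beta+\beta^2)\,d\Lambda=\int_Jr\,dp+\int_J\beta^2\,d\Lambda .
\]
Since $(A+18)h_i\le1$, we have $|\ell_i|\le3h_i(|\beta|+v|\gamma|)\le1$. For any function $v=v(x)\in[0,1]$, Definition~\ref{def:size} therefore gives
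\begin{equation}\label{eq:moments}
\begin{aligned}
\int_J\ell_i\,d\Lambda&=\int_Jg_i(x,v)(r-v)\,dp-(A+18)\int_Jh_i^2\,(ds+v\,dp),\\
\int_J\ell_i^2\,d\Lambda&\le18\int_Jh_i^2\,(ds+v\,dp).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:scalar}
If $u\ge0$ and $|y|\le|z|/2+u$, then $e^z-ze^{2z+y}\le\cosh(12u)$.
\end{lemma}

\begin{proof}
Since $e^z\le1+ze^z$, the left side is at most $1+z(e^z-e^{2z+y})$. If $|z|\ge2u$, then $|y|\le|z|$, so $z(z+y)\ge0$ and this bound is at most $1$. Otherwise $|z|,|y|\le2u$, and the mean value theorem bounds it by $1+8u^2e^{6u}$. Finally, $\sinh(6u)=2\sinh(3u)\cosh(3u)\ge3ue^{3u}$, so $\cosh(12u)=1+2\sinh^2(6u)\ge1+18u^2e^{6u}$.
\end{proof}

\subsection{A single input}

\begin{lemma}\label{lem:point}
The following holds for a sufficiently large universal $A$. Fix $x\in\calx$ and a probability vector $\omega$. Let $H(v)=\sum_i\omega_ig_i(x,v)e^{o_i(x,v)}$ and $V=\mathrm{Root}(H,U)$, with $U$ independent of the samples. Then
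\[
\Ex\sum_i\omega_i\exp\Big(\sum_{\text{points of }S_3\text{ at }x}\ell_i(x,\beta,\gamma;V)\Big)\le e^{\eta p(\{x\})},
\]
where the expectation is over $S_1,S_2,S_3$, and $U$.
\end{lemma}

\begin{proof}
Take $A\ge8\cdot180^2$, so that $96\cdot180\lambda_0\le1$. We drop the argument $x$, and write $p,s$ for the masses of $\{x\}$. The pilot errors
\[
\xi_1=\hat m-rp,\qquad \xi_2=\hat s-s,\qquad \xi=\hat p-p
\]
are centered, and $\operatorname{Var}\xi\le p$. By \eqref{eq:campbell}, for $|t|\le1/2$,
\begin{equation}\label{eq:mgf}
\Ex e^{t\xi_1}\le e^{t^2s},\qquad\Ex e^{t\xi_2}\le e^{4t^2s},\qquad\Ex e^{t\xi}\le e^{t^2p}.
\end{equation}

\emph{Step 1: reduction to one expert.} Let $\bar v$ be as in the root rule, and put
\[
z_i=g_i(V)\,p\,(r-\bar v),\qquad \Pi_i=Ah_i^2(s+\bar vp)\ge0 .
\]
By \eqref{eq:campbell}, \eqref{eq:moments}, and $|V-\bar v|\le\eta$, the expectation over $S_3$ of the $i$th exponential is at most
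\[
\exp\big(g_i(V)p(r-V)-Ah_i^2(s+Vp)\big)\le e^{2\lambda_0\eta p}\,e^{z_i-\Pi_i}.
\]
By \eqref{eq:root}, $\Ex_U\sum_i\omega_iz_ie^{o_i(V)}=p(r-\bar v)\Ex_UH(V)\le0$. Since $38\lambda_0\le1$, it suffices to prove, for each $i$,
\begin{equation}\label{eq:goal}
\Ex\big[e^{z_i-\Pi_i}-z_ie^{o_i(V)}\big]\le e^{36\lambda_0\eta p}.
\end{equation}

\emph{Step 2: the error of the hint.} Drop the index $i$. Put $\tau=\tilde p(V)-\bar vp$ and
\[
y=o(V)-2z+\Pi=2g(V)(\xi_1-\tau)-Ah^2(\xi_2+\tau).
\]
The integrand in \eqref{eq:goal} equals $e^{-\Pi}(e^z-ze^{2z+y})$. Comparing $\tilde p(V)$ with $(Vp-1)_+$, then with $Vp$, and then with $\bar vp$, we get
\[
|\tau|\le\bar v|\xi|+\min\{1,\bar vp\}+\eta p\le\bar v|\xi|+\sqrt{\bar vp}+\eta p .
\]
Let $\bar\xi=(|\xi|-p/24)_+$. Then
\[
\bar v|\xi|\le r|\xi|+(\bar v-r)_+|\xi|\le r|\xi|+\bar v\bar\xi+(\bar v-r)_+\,p/24 .
\]
Also $2|g(V)|+Ah^2\le3h$ and $(2|g(V)|+Ah^2)(\bar v-r)_+p\le2|z|+\Pi$. Hence
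\[
|y|\le\frac{|z|}{12}+\frac{\Pi}{24}+3h\eta p+3h\sum_{k=1}^5Z_k,\qquad
(Z_1,\dots,Z_5)=\big(|\xi_1|,\,|\xi_2|,\,r|\xi|,\,\sqrt{\bar vp},\,\bar v\bar\xi\big).
\]
Apply Lemma~\ref{lem:scalar}, the inequality $\cosh(u+u')\le e^u\cosh u'$ for $u\ge0$, and convexity of $\cosh$. The integrand in \eqref{eq:goal} is at most
\[
e^{36\lambda_0\eta p}\cdot\frac15\sum_{k=1}^5e^{-\Pi/2}\cosh(180hZ_k).
\]
We show that each of the five summands has expectation at most $1$. For $k\le3$, \eqref{eq:mgf} and $r^2p\le s$ give $\Ex\cosh(180hZ_k)\le\exp(4\cdot180^2h^2s)$, while $\Pi/2\ge4\cdot180^2h^2s$ always. For $k=4$, we have $\cosh(180hZ_4)\le\exp(180^2h^2\bar vp/2)\le e^{\Pi/2}$ pointwise.

\emph{Step 3: stability, and the case $k=5$.} Condition on $S_1$, which is independent of $\xi$. Let $H^*$ be the function $H$ with $\tilde p$ replaced by $0$, and let $v^*$ be the corresponding value of $\bar v$. Then $v^*$ is fixed. Put $Q=\max\{1,\hat p\}$.

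The functions $H$ and $H^*$ agree at all grid points $v\le1/Q$. If $\bar v\ne v^*$, they disagree at $\min\{\bar v,v^*\}$, so both $\bar v$ and $v^*$ lie in $(1/Q,1]$. In either case,
\begin{equation}\label{eq:stable}
v^*/Q\le\bar v\le v^*Q .
\end{equation}
Let $\rho=v^*p/(1+p)\le1$. By Chebyshev's inequality, $Q>2(1+p)$ has probability at most $p/(2+p)^2\le1/8$. Off this event, \eqref{eq:stable} gives $\Pi/2\ge Ah^2\rho/4$. Since $Ah^2\le1$ and $1-e^{-u}\ge u/2$ on $[0,1]$,
\begin{equation}\label{eq:gain}
\Ex e^{-\Pi/2}\le1-Ah^2\rho/10 .
\end{equation}

Let $\psi=\cosh-1$, which satisfies $\psi(tu)\le t^2\psi(u)$ for $t\in[0,1]$. Using $\bar v^2\le\bar v\le v^*Q$, we obtain
\[
\psi(180h\bar v\bar\xi)\le(96\cdot180h)^2\,v^*\,Q\,\psi(\bar\xi/96).
\]
We have $Q\le(1+2p)(1+\bar\xi)$ and $\psi(2u)=2(1+\cosh u)\psi(u)\ge2(1+u)\psi(u)$. Therefore
\[
Q\,\psi(\bar\xi/96)\le48(1+2p)\,\psi(\bar\xi/48).
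\]
Next, $\psi(\bar\xi/48)$ is at most $\psi(\xi/48)$. It is also at most $\frac12e^{(|\xi|-p/24)/48}\le e^{-2p/48^2}\cosh(\xi/48)$. By \eqref{eq:mgf},
\[
(1+2p)\,\Ex\psi(\bar\xi/48)\le(1+2p)\min\big\{e^{p/48^2}-1,\ e^{-p/48^2}\big\}\lesssim\frac p{1+p}.
\]
Thus $\Ex\psi(180hZ_5)\le C_1h^2\rho$, where $C_1$ is an absolute constant that does not depend on $A$. Take $A\ge10C_1$. Together with \eqref{eq:gain}, this gives
\[
\Ex\big[e^{-\Pi/2}\cosh(180hZ_5)\big]\le\Ex e^{-\Pi/2}+\Ex\psi(180hZ_5)\le1 .\qedhere
\]
\end{proof}

\subsection{The whole sweep}

From now on $\ell_i$ is evaluated at $v=f(x)$ unless stated otherwise. Let $G_i=\sum_{S_3}\ell_i$, and let $\omega_i^0\propto e^{-L_i}$ be the initial probability vector.

\begin{lemma}\label{lem:sweep}
We have
\[
\text{(a)}\ \ \Ex\sum_i\omega_i^0e^{G_i}\le e^{\eta N},\qquad
\text{(b)}\ \ \Ex\exp\Big(\int(\ell_i-\ell_i^2)\,d\Lambda-G_i\Big)\le1\quad\text{for each }i .
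\]
\end{lemma}

\begin{proof}
Fix $\nu\in(0,1]$. Partition $\mathbb R^k$ into finitely many order intervals $J$, each of which is a singleton or has intensity $\nu_J=\int_Jd\Lambda\le\nu$. To construct the partition, cut the first coordinate at finitely many quantiles so that every open slab has intensity at most $\nu$, and recurse inside the cutting hyperplanes. We process the cells in order and bound the conditional expectation of the factor that each one contributes.

(a) Condition on $S_1,S_2,S_3$ in the cells before $J$, and on the seeds used at the locations of $S_3$ in those cells. This fixes the weights $\omega$ on entry to $J$. The next seed $U$ and the samples in $J$ remain independent, with their original laws. The cell multiplies the running value of $\sum_i\omega^0_ie^{G_i}$ by
\[
M=\sum_i\omega_i\exp\Big(\sum_{S_3\cap J}\ell_i\Big).
\]
If $J$ is a singleton, then $\Ex M\le e^{\eta p(J)}$ by Lemma~\ref{lem:point}.

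Otherwise, let $n_J\sim\Poi(3\nu_J)$ count the points of the three samples in $J$. Since $M\le e^{n_J}$, the event $n_J\ge2$ contributes $O(\nu_J^2)$. Put $H_0(x,v)=\sum_i\omega_ig_i(x,v)$ and $V(x)=\mathrm{Root}(H_0(x,\cdot),U)$. If $n_J\le1$, then $M=1$ unless there is a point and it belongs to $S_3$. In that case the hints vanish, so $f=V$ at that point. Hence
\[
\Ex M\le1+e^{-3\nu_J}\,\Ex_U\sum_i\omega_i\int_J\big(e^{\ell_i(x,\beta,\gamma;V(x))}-1\big)\,d\Lambda+O(\nu_J^2).
\]
By \eqref{eq:moments}, the sum is at most $\int_JH_0(x,V(x))(r(x)-V(x))\,dp$. By \eqref{eq:root} and $|H_0|\le1$, the expectation of this integral is at most $\eta p(J)$.

Multiplying over the cells bounds the left side of (a) by $\exp(\eta N+O(\nu\int d\Lambda))$. The algorithm does not depend on $\nu$, so we may let $\nu\to0$.

(b) Condition on $S_1$, $S_2$, all seeds, and the part of $S_3$ before $J$. The factor is
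\[
M'=\exp\Big(\int_J(\ell_i-\ell_i^2)\,d\Lambda-\sum_{S_3\cap J}\ell_i\Big).
\]
On a singleton $f$ is already fixed, and $\Ex M'\le1$ by \eqref{eq:campbell}.

Otherwise, let $\ell^0$ be the function that $\ell_i$ would equal on $J$ if $S_3\cap J$ were empty. It is fixed by the conditioning. If $S_3\cap J$ is a single point, then $\ell_i=\ell^0$ at that point, because $f(x)$ uses only points of $S_3$ strictly below $x$. The integral in $M'$ is always at most $2\nu_J$ in absolute value. Splitting according to whether $S_3\cap J$ has zero, one, or more points gives
\[
\Ex M'\le e^{-\nu_J}\Big(1+\int_J\big(\ell^0-(\ell^0)^2+e^{-\ell^0}\big)\,d\Lambda\Big)+O(\nu_J^2)\le e^{-\nu_J}(1+\nu_J)+O(\nu_J^2)\le1+O(\nu_J^2).
\]
Multiply over the cells and let $\nu\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:finish}

We may assume $\delta=\sum_ae^{-L_a}$, so that $\omega_i^0=e^{-L_i}/(3\delta)$. Write $\mu_a=\mu(c_a)$. We use three events, each failing with probability at most $\delta/3$.

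First, $\int c_a^4(\beta+\beta^2)^2d\Lambda\le4N\mu_a$. So \eqref{eq:campbell} gives $\Ex\exp(\pm N(\hat\mu_a-\mu_a)/8)\le\exp(N\mu_a/16)$. Except with probability $2e^{-3L_a}\le e^{-L_a}/3$, we have $|\hat\mu_a-\mu_a|\le\mu_a/2+24L_a/N$, and therefore
\begin{equation}\label{eq:mubar}
\mu_a/2\le\bar\mu_a\le3\mu_a/2+48L_a/N .
\end{equation}
Second, since $\eta N\le1$, Lemma~\ref{lem:sweep}(a) and Markov's inequality give $\sum_i\omega_i^0e^{G_i}\le3e/\delta$. Then $G_i\le L_i+\log(9e)\le5L_i$ for all $i$. Third, by Lemma~\ref{lem:sweep}(b), each expert satisfies $\int(\ell_i-\ell_i^2)d\Lambda\le G_i+4L_i$ except with probability $e^{-4L_i}\le e^{-L_i}/9$.

On these events, \eqref{eq:moments} shows that each of the three experts $i$ of a test $a$ satisfies
\[
R_{a_i}(f)\le\frac{9L_a}{\lambda_aN}+(A+36)\lambda_a\big(\mu_a+\Ex[c_a^2f]\big).
\]
Let $R$ be the largest of the three residuals, so $R\ge|R_a(f)|$. The third expert gives
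\[
\Ex[c_a^2f]=\Ex[c_a^2Y]+R_{-c_a^2}(f)\le\mu_a+R .
\]
By \eqref{eq:rates}, $(A+36)\lambda_a\le(A+36)\lambda_0/\sqrt{24}\le1/2$. Rearranging and using \eqref{eq:mubar},
\[
R\le\frac{18L_a}{\lambda_aN}+4(A+36)\lambda_a\mu_a\lesssim\sqrt{\frac{\bar\mu_aL_a}N}\lesssim\sqrt{\frac{\mu_aL_a}N}+\frac{L_a}N .
\]
Splitting the sample into four parts changes only the constant. \qed

\section{Upper bounds for Section~\ref{sec:examples}}\label{app:upper}

Except in Appendix~\ref{app:vc}, we apply Theorem~\ref{thm:generic} to at most $2K$ tests with $L_a=2L\ge1$. It then fails with probability at most $2Ke^{-2L}\le\delta/2$. We simulate the Poisson sample from the data, and output an arbitrary predictor if the data run out. By coupling with an unlimited supply of data, this adds only the probability of running out. We use the Chernoff bound $\Pr(\Poi(n/4)>n)\le e^{(e-1)n/4-n}\le e^{-n/2}$.

\subsection{PU learning}

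If $\pi_+N<4L$, output $f\equiv0$. By Cauchy--Schwarz, every test satisfies
\[
|R_a(f)|\le\Ex[c_aY]\le\sqrt{\pi_+\Ex[c_a^2Y]}\le2\sqrt{\Ex[c_a^2Y]L/N}.
\]
Otherwise $n_+,n_u\ge4L$. Take $\Poi(\pi_+N/4)$ positive examples with weights $(1,0)$, and $\Poi(N/4)$ unlabeled examples with weights $(0,1)$. The data run out with probability at most $2e^{-2L}\le\delta/2$. This sample has effective size $N/4$ and $\mu(c)=2\Ex[c^2Y]$. Apply Theorem~\ref{thm:generic} to the witnesses and to the test $a_0(x,v)=f_0(x)-v$ with envelope $1$.

In both cases we obtain the residual bounds of Theorem~\ref{thm:pu}(i), and every test has residual $O(\sqrt{\pi_+L/N})$. The squared-error claim follows from the identity
\[
\Ex[(f-r)^2]+\Ex[(f-f_0)^2]=D_0+2R_{a_0}(f).
\]
The constant predictors $0$ and $1$ have errors at most $\pi_+$ and $\pi_-$, and $\pi_+/N\asymp\pi_+^2/n_++\pi_+/n_u$. This gives the upper bound in (ii). The upper bound in (iii) is immediate from (i).

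\subsection{Mixture models}

Sort the observations so that $\theta_1\le\dots\le\theta_n$. Write $P_i$ for the law of $X_i$, and let $k=\lceil4L\rceil$. If $I\le4k$, then $f\equiv0$ suffices. Otherwise call the indices $k<i\le n-k$ \emph{central}.

\emph{Poisson sampling.} Draw independent $M_i\sim\Poi(1/4)$ for the central indices, and set $M_i=0$ for the others. Regard $M_i$ as a number of requests for draws from $P_i$. Since $\Ex e^{M_i-1/2}\le1$, the process $\exp\sum_{k<j\le i}(M_j-1/2)$ is a nonnegative supermartingale. It stays below $e^{k/2}$ except with probability $e^{-k/2}$. The same holds in the reverse order. Thus, except with probability $2e^{-k/2}\le\delta/2$, for all $i$,
\[
\sum_{j\le i}M_j<i/2,\qquad\sum_{j\ge i}M_j<(n+1-i)/2 .
\]
On this event, the $j$th smallest request has index above $2j$; give it observation $2j-1$. The $j$th largest request has index below $n+1-2j$; give it the observation with the $j$th largest even index, which is at least $n+1-2j$.

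Each request now owns two observations whose proportions lie on either side of its $\theta_i$. Choosing one of them with the appropriate probability produces a draw from $P_i$. These draws are independent given the $M_i$. We have thus simulated independent Poisson samples with intensities $P_i/4$ for all central $i$.

\emph{Weights.} All sums below are over central indices. Fix $t\in\{1,\pi_+/\pi_-\}$, and put
\[
Q=\sum_iq_i,\qquad\bar\vartheta=\frac1Q\sum_iq_i\vartheta_i,\qquad I'=\sum_iq_i(\vartheta_i-\bar\vartheta)^2 .
\]
Each omitted term in the definition of $I(t)$ is at most $1$, so $Q\ge I'\ge I-2k\ge I/2$. For $y\in[0,1]$, define the least-squares coefficients
\[
\alpha_i(t,y)=\frac1Q+\frac{(y-\bar\vartheta)(\vartheta_i-\bar\vartheta)}{I'} .
\]
Direct computation gives
\[
\sum_iq_i\alpha_i=1,\qquad\sum_iq_i\vartheta_i\alpha_i=y,\qquad|\alpha_i|\le\frac4I,\qquad\sum_iq_i\alpha_i^2=\frac1Q+\frac{(y-\bar\vartheta)^2}{I'}\le\frac4I .
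\]
Since $P_i=q_i(\vartheta_iP_++(1-\vartheta_i)P_-/t)$, we have $\sum_i\alpha_iP_i=yP_++(1-y)P_-/t$. For $(t,y)=(1,1)$ this equals $P_+$, and $q_i=1$. For $(t,y)=(\pi_+/\pi_-,1/2)$ it equals $P_X/(2\pi_+)$, and $P_i\le q_iP_X/\pi_+$.

Give the draws from $P_i$ the weights
\[
\beta_i=\frac I{16}\,\alpha_i(1,1),\qquad\gamma_i=\frac I8\,\alpha_i(\pi_+/\pi_-,1/2).
\]
They lie in $[-1,1]$, and
\[
\tfrac14\sum_i\beta_iP_i=\frac{I}{64}P_+,\quad
\tfrac14\sum_i\beta_i^2\le\frac I{256},\quad
\tfrac14\sum_i\gamma_iP_i=\frac{I\,P_X}{64\pi_+},\quad
\tfrac14\sum_i\gamma_i^2P_i\le\frac{I\,P_X}{64\pi_+}.
\]
So the effective size is $I/(64\pi_+)$. As $I\ge L$, Theorem~\ref{thm:generic} gives error $O(\pi_+\sqrt{L/I})$.

\subsection{Pconf learning}\label{app:pconf-upper}

Let $r'=(r-C_r)/(1-C_r)$, and let $Y'$ be an auxiliary label with regression function $r'$. Its prior is $\pi'=(\pi_+-C_r)/(1-C_r)$, and $\bar\pi=\min\{\pi',1-\pi'\}$. For $f=C_r+(1-C_r)f'$ we have $r-f=(1-C_r)(r'-f')$. After reparametrizing $\calw$, the error of $f$ is therefore $1-C_r$ times the error of $f'$ for $Y'$.

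Put $N=nC_r/(4\pi_+)$. If $\bar\pi N<L$, a constant $f'\in\{0,1\}$ has error at most $\bar\pi$, which suffices. Otherwise $n\ge4L$. Take $\Poi(n/4)$ observations, keep each with probability $C_r/r(X_i)$, and draw $Y'$ for each kept point. Since $\pi_+dP_+=r\,dP_X$, the result is a clean Poisson sample of $(X,Y')$ with mean size $N$. Exchange the classes if $\pi'>1/2$. Theorem~\ref{thm:generic} then gives $f'$ with error $O(\sqrt{\bar\pi L/N})$.

\subsection{VC classes}\label{app:vc}

We use two standard facts about a countable class of sets of VC dimension $d$. Given $k$ independent draws from $P$, with probability $1-\delta$ every set $B$ in the class satisfies
\[
P(B)\le2\widehat P(B)+C\big(d\log(2+k/d)+\log(1/\delta)\big)/k
\]
\cite[Section~5.1]{BBL}. For every probability measure and $\epsilon\le1$, the class has an $\epsilon$-net in $L_1$ of size at most $e(d+1)(2e/\epsilon)^d$ \cite{Hau}.

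Let $\rho=(d\log(2+N/d)+L_{\calw})/N$. If $\pi_+\le C\rho$ for a large constant $C$, output $f\equiv0$. Otherwise set aside $\lfloor\pi_+N/2\rfloor$ positive and $\lfloor N/2\rfloor$ unlabeled examples. Symmetric differences of members of $\calc$ form a class of VC dimension $O(d)$. Hence, with probability $1-\delta/4$, for all $c,c'\in\calc$,
\[
\pi_+P_+(c\ne c')\lesssim\pi_+\widehat P_+(c\ne c')+\rho,\qquad P_X(c\ne c')\lesssim\widehat P_X(c\ne c')+\rho .
\]
Let $\calc_0$ contain one member of $\calc$ for each pattern on the reserved points. Sauer's lemma gives $\log|\calc_0|\lesssim N\rho$. Replacing $c$ by its representative changes any residual by $O(\rho)$.

Let $J$ be the least integer with $\pi_+4^{-J}\le\rho$, so $1\le J\lesssim\log(2+N/d)$. For $0\le j<J$, take a $4^{-j}$-net of $\calc_0$ in $L_1(\widehat P_+)$ with logarithmic size $O(d(j+1))$. For $c\in\calc_0$, let $c_j$ be a nearest point of the $j$th net, and put $c_{-1}=0$ and $c_J=c$.

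The tests at level $j\le J$ are the distinct functions $(c_j-c_{j-1})(x)w(v)$, with envelopes $|c_j-c_{j-1}|$. They satisfy $\mu\lesssim\pi_+4^{-j}$. If there are $K_j$ of them, give each the value $L_a=\log(K_j/\delta)+j+3$, so that $\sum_ae^{-L_a}\le\delta/4$. Then $L_a\lesssim N\rho\lesssim N\pi_+4^{-j}$ at every level, and $L_a\lesssim d(j+1)+L_{\calw}$ for $j<J$.

The remaining data give a Poisson sample of effective size $N/8$ as in the PU proof, running out with probability at most $\delta/2$. By Theorem~\ref{thm:generic}, the residuals at a level $j<J$ are
\[
O\Big(2^{-j}\sqrt{\pi_+\big(d(j+1)+L_{\calw}\big)/N}\Big),
\]
and those at level $J$ are $O(\rho)$. Summing over the levels proves Corollary~\ref{cor:vc}.

\section{Lower bounds for Section~\ref{sec:examples}}\label{app:lower}

\subsection{A common hard family}

Let $d=\lfloor\log_2K\rfloor$ and $\calx_d=\{0\}\cup([d]\times\{\pm1\})$. Let $\calw=\{1\}$, and let $\calc$ consist of the indicators of all subsets of $[d]\times\{+1\}$. Fix masses $m_\pm\in(0,\pi_\pm]$, a number $u\in[0,1]$, and $\kappa\in(0,1/2]$. For $\zeta\in\{\pm1\}^d$, define a joint law by
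\[
P_\zeta\big((j,\sigma),1\big)=\frac{m_+}{2d}\big(1+\kappa(1-u)\sigma\zeta_j\big),\qquad
P_\zeta\big((j,\sigma),0\big)=\frac{m_-}{2d}\big(1-\kappa u\sigma\zeta_j\big).
\]
Put the remaining mass of each class on the input $0$, so the prior is exactly $\pi_+$. Let $b_j$ be the residual of $f$ on the single input $(j,+1)$, and let $\Err_\zeta(f)=\sum_j|b_j|$. Separating the positive and negative $b_j$ shows that $\Err_\zeta(f)\le2\MC_{\calc,\calw}(f)$.

\begin{lemma}\label{lem:lower}
Let $\mathcal I\ge0$, $\kappa=\frac1{12}\min\{1,\sqrt{L/\mathcal I}\}$, and $m=\min\{m_+,m_-\}$. Suppose the data have laws $Q_\zeta$ with
\[
\mathrm{KL}(Q_\zeta\|Q_{\zeta'})\le3\kappa^2\mathcal I\,\Ham(\zeta,\zeta')/d,
\]
where $\Ham$ is Hamming distance. Then for every learner there is a $\zeta$ under which $\Err_\zeta(f)\ge\kappa m/16$ with probability greater than $2\delta$.
\end{lemma}

\begin{proof}
Put $v=f(j,+1)$, $B=(1-v)m_+$, and $B'=vm_-$. Then
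\[
2d\,b_j=B-B'+\kappa\zeta_j\big((1-u)B+uB'\big).
\]
Over the two values of $\zeta_j$, the larger value of $2d|b_j|$ is at least
\[
|B-B'|+\kappa\min\{B,B'\}\ge\kappa\max\{B,B'\}\ge\kappa m/2 .
\]
Let $\hat\zeta_j$ be a sign that minimizes $|b_j|$. Each wrong sign contributes at least $\kappa m/(4d)$ to $\Err_\zeta(f)$. If the lemma fails, then for every $\zeta$ we have $\Ham(\hat\zeta,\zeta)<d/4$ with probability at least $1-2\delta$.

We use three standard inequalities \cite[Chapter~2]{Tsy}. First, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Testing $\zeta$ against $-\zeta$ gives
\[
3\kappa^2\mathcal I\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta .
\]
Second, Assouad's lemma gives $\max_\zeta\Ex\Ham(\hat\zeta,\zeta)\ge\frac d2(1-\mathrm{TV})$, where $\mathrm{TV}$ is the largest total variation distance between laws at Hamming distance one. The left side is at most $d/4+2\delta d\le3d/8$, so $\mathrm{TV}\ge1/4$. Third, Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ then gives $3\kappa^2\mathcal I\ge d/8$.

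Thus $L\le3d+\log(1/\delta)\le84\kappa^2\mathcal I<L$, a contradiction.
\end{proof}

To check the hypothesis we use one computation. Exchanging two masses $\frac q{2d}(1\pm y)$, where $|y|\le1/2$, contributes
\begin{equation}\label{eq:kl}
\frac qd\,y\log\frac{1+y}{1-y}\le\frac{3qy^2}d
\end{equation}
to the Kullback--Leibler divergence.

\subsection{Mixture models, UU, and PU}

Let $0<m\le\pi_+\le1/2$. Choose $t\in\{1,\pi_+/\pi_-\}$ with $I(t)=I$, and let $u$ attain the minimum in $I(t)$. Take $m_+=m$ and $m_-=mt\pi_-/\pi_+\in[m,\pi_-]$. Observation $i$ equals $(j,\sigma)$ with probability
\[
\frac m{\pi_+}\cdot\frac{q_i}{2d}\big(1+\kappa(\vartheta_i-u)\sigma\zeta_j\big).
\]
By \eqref{eq:kl} and independence, Lemma~\ref{lem:lower} applies with $\mathcal I=mI/\pi_+$. Every $c\in\calc$ satisfies $\Ex[c^2Y]\le m$, and the minimax error over this family is at least a constant times
\begin{equation}\label{eq:lower}
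m\min\big\{1,\sqrt{\pi_+L/(mI)}\big\}.
\end{equation}
Taking $m=\pi_+$ completes the proof of Theorem~\ref{thm:mix}.

For two sets, now indexed by $1$ and $2$, we have $\vartheta_1-\vartheta_2=t\Delta/(q_1q_2)$. Hence
\[
\frac1{I(t)}=\Big(\frac1{n_1q_1}+\frac1{n_2q_2}\Big)\frac1{(\vartheta_1-\vartheta_2)^2}
=\frac1{t^2\Delta^2}\Big(\frac{q_1q_2^2}{n_1}+\frac{q_1^2q_2}{n_2}\Big).
\]
At $t=1$ both $q_k$ equal $1$. At $t=\pi_+/\pi_-$ we have $t\asymp\pi_+$ and $q_k\asymp\pi_++\theta_k$. Adding the two expressions gives $\pi_+^2/I\asymp V_{\rm UU}$, which proves Corollary~\ref{cor:uu}.

For PU data with $\pi_+\le1/2$, substitute $(\theta_1,\theta_2)=(1,\pi_+)$. This gives $V_{\rm UU}\asymp\pi_+^2/n_++\pi_+/n_u$, and so $I\asymp\pi_+N$. For $\pi_+>1/2$, exchange the classes. The prior becomes $\pi_-$, the proportions become $(0,\pi_-)$, and
\[
V_{\rm UU}\asymp1/n_++1/n_u\asymp\pi_+^2/n_++\pi_+/n_u .
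\]
This proves Theorem~\ref{thm:pu}(ii). The lower bound in part (iii) is \eqref{eq:lower} with $I\asymp\pi_+N$.

\subsection{Pconf learning}

Exact confidences on $\calx_d$ would reveal $\zeta$, so we hide them in a larger input space. Use the hard family for $(X_0,Y')$ with the prior $\pi'$ of Appendix~\ref{app:pconf-upper}, masses $m_\pm=\bar\pi$, and $u=1$. Let the data be $n$ independent draws from the probability distribution
\[
\widetilde P_\zeta(x,y)=C_r^{1-y}P_\zeta(x,y)/\pi_+ .
\]
By \eqref{eq:kl}, Lemma~\ref{lem:lower} applies with $\mathcal I=nC_r\bar\pi/\pi_+$. We turn a Pconf learner with error $\varepsilon$ into a learner for these data.

Split $[2M]$ uniformly at random into halves $B_0,B_1$. On $\calx_d\times[2M]$, define a distribution as follows. Draw $(X_0,Y')\sim P_\zeta$ and a uniform tag from $B_{Y'}$. Let $X$ consist of $X_0$ and the tag, and draw $Y\sim\mathrm{Bernoulli}(C_r^{1-Y'})$. For each split, the tag determines $Y'$. So $r\in\{C_r,1\}$ and the prior is $\pi_+$. The subgroups are those of $\calc$, ignoring the tag.

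Attaching tags and confidences to our data produces exactly a Pconf sample from this distribution. Run the Pconf learner on it, and let $F_y(x)$ be the average of its output $f(x,\cdot)$ over $B_y$. The residual of $f$ on $\{x\}\times[2M]$ is
\[
P_\zeta(x,1)\big(1-F_1(x)\big)+P_\zeta(x,0)\big(C_r-F_0(x)\big).
\]
If $F_0$ is replaced by $F_1$, this becomes $1-C_r$ times the residual of $(F_1-C_r)/(1-C_r)$ at $x$ under $P_\zeta$. Raising a negative prediction to $0$ only reduces the absolute residual. Hence $f'=(F_1-C_r)_+/(1-C_r)$ satisfies
\[
(1-C_r)\Err_\zeta(f')\le2\MC_{\calc,\calw}(f)+\max_x|F_1(x)-F_0(x)| .
\]

Given the learner's input and randomness, $f$ is fixed, and the split is uniform among those consistent with at most $n$ revealed tags. By the variance bound for sampling without replacement, $F_0(x)$ and $F_1(x)$ are each within $O(n/M+M^{-1/2})$, in $L_2$, of the average of $f(x,\cdot)$ over all tags. So the last term tends to $0$ in probability as $M\to\infty$, uniformly over learners and over $\zeta$.

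If $2\varepsilon<(1-C_r)\kappa\bar\pi/16$, then for large $M$ we get $\Err_\zeta(f')<\kappa\bar\pi/16$ with probability at least $1-2\delta$ for every $\zeta$. This contradicts Lemma~\ref{lem:lower}. Therefore $\MM\gtrsim(1-C_r)\bar\pi\min\{1,\sqrt{L/\mathcal I}\}$, which completes the proof of Theorem~\ref{thm:pconf}. \qed

\end{document}
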